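# On Sample-Based Decision Fusion: A Short Proof for Universally Optimal Fusion Functions, and the Limits of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rao stated that empirical minimization implements any fusion function of bounded variation, with $n$ probability parameters and costs in $[0,M]$, to precision $\epsilon$ and confidence $\delta$ from $256M^2\Lambda/\epsilon^2$ examples, where $\Lambda=4n\ln(8eM/\epsilon)+\ln(16/\delta)$. We give a short proof, with the same sample size and no regularity assumption, when the fusion function is optimal for every distribution of the $N$ detectors and no single output is best under both hypotheses. The proof consists of a dimension count and a union bound. If optimality is required only within a family of distributions, the statement is false in general. Our proof still applies when $2^N\le90\Lambda$, while counterexamples exist when $2^N\ge2^{18}\Lambda$, $\epsilon<M/8$ and $\delta\le1/7$. For arbitrary $N$, we prove the bound without covering numbers under the pseudo-dimension condition on which the original argument relies. That condition covers the Bayesian rule for independent detectors.

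**Keywords**—Decision fusion, empirical minimization, Bayes risk, sample size, bounded variation.

## I. Introduction

A fusion center combines the decisions of several detectors into one. When the detector distributions are known, optimal fusers can be written down explicitly, as in the rule of Chair and Varshney for independent detectors [4]. When only measurements are available, the fuser must be approximated from a sample. Rao and Iyengar [14] gave such methods, and Rao obtained finite sample guarantees for Lipschitz fusion functions [12]. The paper [13] extends this program to functions of bounded variation, and its main theorem is our subject.

The $N$ detectors produce $u\in U=\{H_0,H_1\}^N$. Together with the true hypothesis $H$, this gives a point $z=(u,H)$ of $Z=U\times\{H_0,H_1\}$, with unknown distribution $P$. A *fusion function* is a map $R:[0,1]^n\times U\to\mathbb R$, intended for use at a vector $p$ of probabilities determined by $P$. An output $r$ costs $C(r,H)\in[0,M]$. The main example is a *Bayesian cost*: the decision is $H_1$ if $r>0$ and $H_0$ otherwise, and deciding $H_i$ under $H_j$ costs $C_{ij}$, where $C_{10}>C_{00}$ and $C_{01}>C_{11}$.

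For an independent sample $z^1,\dots,z^l$ from $P$, write
$$c_q(u,H)=C(R(q,u),H),\qquad L(q)=\mathbf E\,c_q(z),\qquad \hat L(q)=\frac1l\sum_{i=1}^l c_q(z^i),$$
and let $\hat p$ minimize $\hat L$. The risk $L(q)$ is denoted $C(R(q))$ in [13]. We take $0<\epsilon<M$ and $0<\delta<1$, since the excess risk never exceeds $M$, and put
$$\Lambda=4n\ln\frac{8eM}{\epsilon}+\ln\frac{16}{\delta},\qquad s=\frac{256M^2}{\epsilon^2}\,\Lambda .$$
Theorem 1 of [13] asserts that, if $R$ and $C$ have bounded variation, a sample of size $s$ gives
$$\mathbf P\,[L(\hat p)-L(p)>\epsilon]<\delta. \tag{1.1}$$

In [13], $R(p,\cdot)$ is an optimal fuser and (1.1) is asserted for all detector distributions. This admits two readings.

1. *$R(p,\cdot)$ is optimal whatever the distribution.* We prove the theorem for all $N$ and $n$, with the stated sample size and without using bounded variation (Theorem 1). We exclude only costs for which one output is best under both hypotheses, where there is nothing to detect.
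2. *$R(p,\cdot)$ is optimal only within a model containing $P$.* The examples in [13] suggest this wider reading. In it, **the theorem is false as stated** (Theorem 3). Theorem 1 proves it for $2^N\le90\Lambda$, which is the largest possible range up to a constant factor when $\epsilon<M/8$ and $\delta\le1/7$. Theorem 2 proves it for every $N$ under the condition that the original argument needs.

The argument in [13] splits the cost into monotone parts, bounds their pseudo-dimensions, and applies Haussler's covering and uniform convergence theorems [6]. We know of no other proof. Theorem 1 needs none of these steps. Optimality for all distributions forces $n\ge2^N$, and then $s$ examples are enough to estimate all of $P$.

Our contributions are this reduction and the determination of where the statement fails. The tools are known. The estimate of $P$ is the Bretagnolle–Huber–Carol inequality; see [3] for simple proofs of such bounds and [8] for their use in empirical minimization. Dimension counts like ours appear in work on elicitation and calibration [5], [11]. Theorem 2 uses the symmetrization of Vapnik and Chervonenkis [16], with exponential moments and level sets as in Portier [10]. The lower bound uses Assouad's method [2].

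Section II describes the classes of fusion functions. Section III contains the theorems and their proofs.

## II. Optimal and Non-Smooth Fusion Functions

As in [13], a function of several variables has *bounded variation* if it does so in each variable when the others are fixed. A cost is *nondegenerate* if no output minimizes both $C(\cdot,H_0)$ and $C(\cdot,H_1)$. Bayesian costs are nondegenerate.

The parameters are probabilities $p_j(P)=P(A_j\mid B_j)$, for fixed events $A_j,B_j\subseteq Z$ with $B_j\ne\emptyset$. This includes priors, detection and false alarm probabilities, and joint probabilities. We call $R$ *universally optimal* if, for every $P$ of full support, $R(p(P),\cdot)$ minimizes $\mathbf E\,C(f(u),H)$ over all $f:U\to\mathbb R$.

**Lemma 1:** If $C$ is nondegenerate and $R$ is universally optimal, then $n\ge2^N$.

*Proof:* Choose $\eta\in(0,1)$ such that no output is optimal at two distinct posterior probabilities $\eta\pm t\in(0,1)$ of $H_1$. For a Bayesian cost, take the decision threshold
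$$\eta=\frac{C_{10}-C_{00}}{C_{10}-C_{00}+C_{01}-C_{11}}.$$
Other costs are treated at the end of the proof.

For small $v\in\mathbb R^U$, let $P_v$ make $u$ uniform, with $P_v(H_1\mid u)=\eta+v_u$. The $n$ equations
$$P_v(A_j\cap B_j)=p_j(P_0)\,P_v(B_j)$$
are affine in $v$ and hold at $v=0$, so they are homogeneous and linear. If $n<2^N$, they have small nonzero solutions $\pm v$. Then $P_v$ and $P_{-v}$ have the same parameter $p$. At any $u$ with $v_u\ne0$, the output $R(p,u)$ is optimal at both $\eta\pm v_u$, a contradiction.

For a general cost, let $\phi(x)=\min_r[(1-x)C(r,H_0)+xC(r,H_1)]$. Universal optimality ensures that the minimum is attained for $0<x<1$. An output optimal at both ends of an interval is optimal throughout it. So if no $\eta$ existed, $\phi$ would be locally affine, hence affine, on $(0,1)$. An output optimal at $1/2$ would then be optimal on all of $(0,1)$, and by taking limits also at $0$ and $1$. This contradicts nondegeneracy. ∎

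Let $\hat P$ be the empirical distribution of the sample. We use Hoeffding's inequality [7] for a fixed event $A$ and $x>0$:
$$\mathbf P\,[P(A)-\hat P(A)>x]\le e^{-2lx^2}. \tag{2.1}$$
To recall its proof, the logarithmic moment generating function of a centered indicator has second derivative at most $1/4$. Hence $\mathbf E\,e^{\lambda l(P(A)-\hat P(A))}\le e^{l\lambda^2/8}$, and Markov's inequality with $\lambda=4x$ gives (2.1).

The rest of this section is needed only for Theorem 2. The *traces* of a family of sets on $S$ are its intersections with $S$. The family *shatters* $S$ if every subset of $S$ is a trace, and its *VC dimension* is the largest size of a shattered set. The *pseudo-dimension* of a function class $\mathcal G$ is the largest $m$ for which there are points $z_i$ and levels $t_i$ such that $(\mathbf 1[g(z_i)\ge t_i])_{i\le m}$ takes all $2^m$ values as $g$ ranges over $\mathcal G$. For each fixed $t$, it bounds the VC dimension of the sets $\{g\ge t\}$. The next lemma is Sauer's [15], with Pajor's proof [9].

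**Lemma 2:** A family of VC dimension at most $d$ has at most $\theta^{-d}e^{\theta m}$ traces on a set of at most $m$ points, for every $0<\theta\le1$.

*Proof:* We show by induction that a finite family shatters at least as many sets as it has members. A single member shatters $\emptyset$. Split a larger family into two nonempty parts according to membership of some point $x$. Neither part shatters a set containing $x$. If both shatter $S$, the whole family shatters $S$ and $S\cup\{x\}$. This completes the induction. Applied to the traces, it bounds their number by $\sum_{j\le d}\binom mj\le\theta^{-d}(1+\theta)^m$. ∎

## III. Sample-Based Fusion Rules

Our upper bounds use only one property of the empirical minimizer:
$$\hat L(\hat p)\le\hat L(p). \tag{3.1}$$

**Theorem 1:** Let $0\le C\le M$, and suppose that either

(a) $C$ is nondegenerate and $R$ is universally optimal, or

(b) $R$ is arbitrary and $2^N\le90\Lambda$.

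Then (1.1) holds for every $P$ and every $l\ge s$.

*Proof:* In case (a), Lemma 1 gives $2^N\le n\le\Lambda$, so it suffices to treat (b). By (3.1) and $|c_{\hat p}-c_p|\le M$,
$$
\begin{aligned}
L(\hat p)-L(p)&\le\sum_{z}\bigl(P(z)-\hat P(z)\bigr)\bigl(c_{\hat p}(z)-c_p(z)\bigr)\\
&\le M\sum_z|P(z)-\hat P(z)|=2M\max_{A\subseteq Z}\bigl(P(A)-\hat P(A)\bigr).
\end{aligned}
$$
Applying (2.1) to each of the $2^{2^{N+1}}$ subsets of $Z$ gives
$$\mathbf P\,[L(\hat p)-L(p)>\epsilon]\le\exp\Bigl(2^{N+1}\ln2-\frac{l\epsilon^2}{2M^2}\Bigr). \tag{3.2}$$
The right side is at most $e^{125\Lambda-128\Lambda}<\delta$. ∎

In case (a), inequality (3.2) shows that the smaller sample size
$$l>\frac{2M^2}{\epsilon^2}\Bigl(2n\ln2+\ln\frac1\delta\Bigr)$$
already suffices. Since $\Lambda>15$, case (b) includes every system of at most ten detectors. It also includes every model with $n\ge2^N$, such as a complete description of correlated detectors. Finally, (3.2) itself assumes nothing about $R$ or $N$. Thus the qualitative conclusion of [13], that enough data give any prescribed precision and confidence, holds for every fusion function.

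We turn to large systems with few parameters. The argument in [13] relies on writing the cost as a sum of two classes, each with range at most $M$ and pseudo-dimension at most $n$. When this is assumed, the bound has a direct proof.

**Theorem 2:** Suppose that $c_q=c_q^1+c_q^2$, where each class $\{c_q^k:q\in[0,1]^n\}$ takes values in an interval of length $M$ and has pseudo-dimension at most $8n$. Then (1.1) holds for every $N$, every $P$ and every $l\ge s$.

*Proof:* Adding constants, we may assume that both intervals are $[0,M]$. Let $\tau=(k,t)$ be uniform on $\{1,2\}\times[0,M]$ and independent of the sample, and put
$$g_q(z)=\mathbf 1[c_q^k(z)\ge t]-\mathbf 1[c_p^k(z)\ge t],$$
so that $c_q-c_p=2M\,\mathbf E_\tau g_q$. Take an independent second sample $\tilde z^1,\dots,\tilde z^l$, and set
$$a_i(q)=g_q(\tilde z^i)-g_q(z^i),\qquad X=\frac{L(\hat p)-L(p)}{2M},\qquad\lambda=\frac{\epsilon}{8M}.$$
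By (3.1), $lX\le\mathbf E_{\tau,\tilde z}\sum_i a_i(\hat p)$. Jensen's inequality gives
$$\mathbf E\,e^{\lambda lX}\le\mathbf E\max_q e^{\lambda\sum_i a_i(q)}=\mathbf E\max_q e^{\lambda\sum_i\sigma_i a_i(q)}.$$
Here $q$ ranges over the finitely many possible values of $\hat p$, and the $\sigma_i$ are independent fair signs. The equality holds because exchanging $z^i$ and $\tilde z^i$ preserves the joint distribution.

Fix $\tau$ and both samples. By Lemma 2 with $m=2l$ and $\theta=\lambda^2/2$, the vector $a(q)\in[-2,2]^l$ takes at most $(2/\lambda^2)^{8n}e^{\lambda^2l}$ values. For each value,
$$\mathbf E_\sigma e^{\lambda\sum_i\sigma_ia_i}\le(\cosh2\lambda)^l\le e^{2\lambda^2l}.$$
Bounding the maximum by the sum gives $\mathbf E\,e^{\lambda lX}\le(2/\lambda^2)^{8n}e^{3\lambda^2l}$. The event in (1.1) is $X>4\lambda$. Since $2/\lambda^2\le(8eM/\epsilon)^2$ and $\lambda^2l\ge4\Lambda$, Markov's inequality yields
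$$\mathbf P\,[X>4\lambda]\le(2/\lambda^2)^{8n}e^{-\lambda^2l}\le(8eM/\epsilon)^{16n}e^{-4\Lambda}=(\delta/16)^4<\delta.\qquad∎$$

For a Bayesian cost, Theorem 2 applies with $c^2_q=0$ whenever the decision regions $\{u:R(q,u)>0\}$ have VC dimension at most $4n$. Indeed, among points witnessing the pseudo-dimension of $\{c_q\}$, those with a given $H$ have their $u$'s shattered by the decision regions. This covers the other two examples in [13].

* *Boolean combinations* of the detector decisions and the $n$ tests $q_j>t_j$, with the formula and thresholds fixed, give at most $2^n$ regions. Their VC dimension is at most $n$.
* *Independent detectors* have $n\ge2N$, and the test compares two products of $N+1$ factors. Taking logarithms makes each region a half-space in $u$, so the VC dimension is at most $N+1$ [1]. Any zero factors can first be replaced by $\xi^{N+2}$ in the $H_1$ product and by $\xi$ in the $H_0$ product. For small $\xi>0$, this changes no decision.

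We now show that bounded variation cannot replace the hypotheses of Theorems 1 and 2.

**Theorem 3:** Let $n\ge1$, $\epsilon<M/8$, $\delta\le1/7$, $2^N\ge2^{18}\Lambda$ and $l=\lceil s\rceil$. Let a wrong decision cost $M$ and a correct one cost $0$. There are a fusion function $R$ and a finite family of distributions such that:

(i) $R$ is polynomial in $q$, with variation at most $2$ in each variable;

(ii) $R(p(P),\cdot)$ is the Bayes-optimal fuser for every $P$ in the family;

(iii) for every estimator $\hat p$, some $P$ in the family has $\mathbf P\,[L(\hat p)-L(p)>\epsilon]\ge1/7$.

If $n\ge2$, both $R(q,u)$ and $c_q(z)$ can be taken monotone in each coordinate of $q$.

*Proof:* Put $D=2^N$. Give the points of $U$ probabilities $w_u$ proportional to $2^D+2^k$, for $k=0,\dots,D-1$. Then $w_u\le3/(2D)$, and distinct sets $S\subseteq U$ have distinct masses $w(S)$.

Let $a=8\epsilon/M$. Under $P_S$, draw $u$ from $w$, and let $H=H_1$ with probability $(1+a)/2$ if $u\in S$ and $(1-a)/2$ otherwise. The optimal decision region is $S$, and a region $T$ has excess risk $8\epsilon\,w(S\triangle T)$.

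The priors $\pi_S=P_S(H=H_1)=(1-a)/2+a\,w(S)$ are distinct. By interpolation, there are polynomials $r_u$ with $r_u(\pi_S)>0$ for $u\in S$ and $r_u(\pi_S)<0$ for $u\notin S$. Scale them so that $|r_u'|\le1$ on $[0,1]$. Take $p_1=P(H=H_1)$ and $p_j=P(H=H_0)$ for $j\ge2$, and define
$$R(q,u)=\begin{cases}r_u(q_1),&n=1,\\ q_1+q_2-1+r_u(q_1),&n\ge2.\end{cases}$$
Under $P_S$ we have $R(p,u)=r_u(\pi_S)$. This gives (i), (ii) and the monotonicity claim.

For (iii), let $S$ and $S'$ differ only at $u$. Then
$$\rho=\sum_z\sqrt{P_S(z)P_{S'}(z)}=1-w_u+w_u\sqrt{1-a^2}\ge1-w_ua^2.$$
The corresponding sum for samples of size $l$ is $\rho^l$. By the Cauchy–Schwarz inequality, the total variation distance between the two sample distributions is at most
$$\sqrt{1-\rho^{2l}}\le\sqrt{2lw_ua^2}\le\sqrt{3(2^{14}\Lambda+1)/D}\le\tfrac12.$$
Let $T$ be the decision region of $R(\hat p,\cdot)$. The events $u\in S\triangle T$ and $u\in S'\triangle T$ are complementary, so
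$$\mathbf P_S[u\in S\triangle T]+\mathbf P_{S'}[u\in S'\triangle T]\ge\tfrac12.$$
Average over $S$, and sum over $u$ with weights $w_u$. For some $S$, the variable $Y=w(S\triangle T)\in[0,1]$ then satisfies
$$\tfrac14\le\mathbf E_SY\le\tfrac18+\tfrac78\,\mathbf P_S[Y>\tfrac18].$$
Thus the excess risk $8\epsilon Y$ exceeds $\epsilon$ with probability at least $1/7$. ∎

For example, $n=1$, $\epsilon=M/10$ and $\delta=1/7$ give $\Lambda<32$, so 23 detectors suffice for a counterexample.

The construction also locates the gaps in [13]. For $n=1$, the monotone parts of a function bounded by $M$ need not have range at most $M$. For $n\ge2$, monotonicity in $q$ does not bound the pseudo-dimension in terms of $n$. The composition theorem invoked there concerns one fixed monotone map, whereas here the map changes with $z$.

## IV. Conclusions

For universally optimal fusion functions and nondegenerate costs, the sample bound of [13] follows from counting linear equations and estimating a distribution on a finite set. No regularity is needed, and the factor $\ln(8eM/\epsilon)$ can be removed. For fusion functions optimal only within a model, and for $\epsilon<M/8$ and $\delta\le1/7$, bounded variation extends the range of $2^N$ covered by this argument by at most a constant factor. Larger systems need a further assumption, such as the pseudo-dimension condition of Theorem 2. We have not optimized the constants $90$ and $2^{18}$, and we have not addressed the computation of $\hat p$.
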